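# Multi-Step Dual Learning: Minimax Rates on Every Language Network and a Near-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step dual learning improves a translator by closing loops through additional languages. Its existing analysis takes as given the probability that training corrects an error, so it cannot say how much those languages are worth. We answer this question for every network of $k$ languages with parallel corpora of arbitrary sizes, when each true translator lies in an arbitrary model class of $d\ge\mathrm{polylog}(k)$ bits. The minimax error of translating from $s$ to $t$ is $\min\{1,d\Psi(s,t)\}$ up to a factor $k^{o(1)}$. Here $\Psi$ is a new network distance, defined by a linear program. It lies between effective resistance and shortest-path distance and can be polynomially far from either. An extension of multi-step dual learning attains this rate, and the lower bound holds even with unlimited monolingual data. We also determine, up to a logarithmic factor, the worst-case error of minimizing all reconstruction losses jointly. It can exceed the optimum by a factor of nearly $k$.

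## 1 INTRODUCTION

Translators between many languages constrain one another: a sentence sent around a loop of languages should return with its meaning intact. Dual learning (He et al., 2016) uses loops of length two as a training signal. Z. Zhao et al. (2020) introduced multi-step dual learning, which adds loops through auxiliary languages, and reported further gains.

The obstacle to a theory is the *alignment problem*. Several wrong translations can cancel, so a closed loop need not be correct. Z. Zhao et al. express the final accuracy through the probabilities $\alpha$ and $\beta$ that training closes a loop correctly or incorrectly. They deduce an improvement from a hypothesis on $\alpha/\beta$. These probabilities are outcomes of training, so two questions remain:

- *Given the sizes of the parallel corpora, how accurate can a translator become with the help of other languages?*
- *Does closing all loops achieve this accuracy, and if not, what does?*

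### 1.1 OUR CONTRIBUTIONS

We answer both questions using two distances on the network of corpora, the forest distance $\Phi$ and the anchor distance $\Psi$.

**Theory of joint training.** With high probability, every system of translators that fits the corpora and closes all loops has error $O((d+\log k)\Phi(s,t))$. This is tight on every network up to a logarithmic factor (Theorem 1).

**Anchored multi-step dual learning.** We propose an algorithm that uses frozen translators to move many corpora onto a few anchor languages, where the corpora are pooled. Its expected error is $O(d\,\Psi(s,t)\log k)$ (Theorem 2).

**Optimality on every network.** No learner improves on $\min\{1,d\Psi(s,t)\}$ by more than a factor $k^{o(1)}$ (Theorem 3). The factor does not depend on $d$ or on the corpus sizes. This is our main result.

For example, if every language pair has $m$ parallel sentences, the optimal error is about $d/(km)$, while joint training can leave it at about $d/m$. If the auxiliary languages have such corpora only with the source and the target, no number of them improves the rate $d/m$.

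### 1.2 RELATED WORK

Galanti et al. (2018) and Moriakov et al. (2020) study the ambiguity that cycle consistency leaves without parallel data. Goldwasser et al. (2023) give conditions under which unsupervised translation is nevertheless possible. Zhang et al. (2019) train networks of maps jointly with supervised and consistency losses. Section 3 analyzes an idealized form of that objective.

Al-Shedivat and Parikh (2019) show that, under agreement training, small supervised loss implies small zero-shot loss. The closest finite-sample result is by H. Zhao, Hu and Risteski (2020). They assume that the encoders form a group, and they bound the error by a sum along one path of corpora. We assume no group structure, use the whole network, and prove a lower bound for each network.

Effective resistance governs several problems of estimation from noisy pairwise measurements (Barooah and Hespanha, 2009; Hendrickx et al., 2019; Chen et al., 2024). Spanning-tree packing governs a threshold in multi-view planted matching (Wang and Hu, 2026). These results concern specific statistical models. For general translator classes, we find that effective resistance can underestimate the error polynomially.

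Our algorithm builds on back-translation (Sennrich et al., 2016) and pivot-generated data (Firat et al., 2016). The proofs use the Occam bound (Blumer et al., 1987), multicommodity flow duality (Iri, 1971; Onaga and Kakusho, 1971), ball carving (Awerbuch and Peleg, 1990; Linial and Saks, 1993), and random distance thresholds as in metric rounding (Calinescu et al., 2005).

## 2 PRELIMINARIES

Let $V$ be a set of $k\ge2$ languages. Language $u$ has a finite space $S_u$, in which sentences with the same meaning are identified. A random meaning is a tuple $X=(X_u)_{u\in V}$, and $\mu_u$ is the law of $X_u$. The error of $T:S_u\to S_v$ is $\Pr(T(X_u)\ne X_v)$. Each ordered pair of distinct languages has a class $H_{uv}$ of at most $2^d$ maps from $S_u$ to $S_v$, where $d\ge1$.

**Assumption 1.** Each $H_{uv}$ contains an oracle translator $T^*_{uv}$ of error zero.

The pair $\{u,v\}$ has a corpus of $m_{uv}\ge0$ *samples* $(X_u,X_v)$. Every sample comes from its own independent copy of $X$. The pairs with $m_{uv}>0$ form the edge set $E$, and we assume that $(V,E)$ is connected. Let $M=\sum_{e\in E}m_e$.

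Fix a source $s$ and a target $t\ne s$. A learner receives the corpora, the classes and all the marginals $\mu_u$, which represent unlimited monolingual data. It may be randomized and may output any map $\hat T:S_s\to S_t$. Define

$$\mathrm{Risk}(s,t)=\sup_{(S_u),(H_{uv}),(\mu_u)}\ \inf_{\text{learner}}\ \sup_X\ \mathbb E[\text{error of }\hat T],$$

where $X$ has the given marginals and satisfies Assumption 1.

**Two distances.** For a pseudometric $\rho$ on $V$, write $\rho(u,A)=\min_{a\in A}\rho(u,a)$. Consider two conditions, each imposed for all nonempty $A\subseteq V$:

$$\sum_{uv\in E:\ u,v\in A}m_{uv}\,\rho(u,v)\le|A|-1,\tag{1}$$

$$\sum_{uv\in E}m_{uv}\big[\rho(u,v)-16\rho(u,A)-16\rho(v,A)\big]_+\le|A|-1.\tag{2}$$

The *forest distance* $\Phi(s,t)$ is the maximum of $\rho(s,t)$ subject to (1). The *anchor distance* $\Psi(s,t)$ is the maximum subject to (2).

One should think of $d\rho$ as the translation error. The languages in $A$ need only $|A|-1$ independent translators. Condition (1) says that the corpora inside $A$ constrain these translators. Condition (2) says that corpora *near* $A$ constrain them too.

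Let $\Omega$ be effective resistance with conductances $m_e$, and let $\mathrm{dist}$ be shortest-path distance with lengths $1/m_e$.

**Proposition 1.** $\Omega\le\Psi\le\Phi\le\mathrm{dist}$.

*Proof.* Condition (2) implies (1), and (1) with $A=\{u,v\}$ gives $\rho(u,v)\le1/m_{uv}$. This proves the last two inequalities.

For the first, recall that $\Omega$ is a metric. Let $\Omega'$ be the resistance after merging $A$ into one vertex. Rayleigh monotonicity gives $\Omega'\le\Omega$, and the triangle inequality then gives $\Omega'(u,v)\le\Omega(u,A)+\Omega(v,A)$. Foster's theorem gives $\sum_e m_e\Omega(e)=k-1$ and $\sum_e m_e\Omega'(e)=k-|A|$. Subtracting shows that $\Omega$ satisfies (2). ∎

**Shift translators.** Both lower bounds use the following family. Let $z$ be a random variable with finite support $Z$, and let $y$ be an independent uniform bit. Given functions $f_v:Z\to\mathbb F_2$, set

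$$S_v=Z\times\mathbb F_2,\qquad X_v=(z,\,y+f_v(z)),\qquad T^f_{uv}(z,x)=(z,\,x+f_u(z)+f_v(z)).\tag{3}$$

The system $T^f$ closes every loop, and the marginals do not depend on $f$.

A set *splits* a set of vertices if it contains some but not all of them. This applies in particular to edges. We write $c,C$ for positive absolute constants. We use the Chernoff bound $\Pr(Y\ge x)\le2^{-x}$, valid when $Y$ is a sum of independent Bernoulli variables and $x\ge6\,\mathbb EY$.

## 3 THEORETICAL STUDY OF JOINT TRAINING

Call a system $(T_{uv}\in H_{uv})$ *zero-loss* if it fits every sample and, for all distinct $u,v,w$,

$$T_{vu}\circ T_{uv}=\mathrm{id},\qquad T_{wu}\circ T_{vw}\circ T_{uv}=\mathrm{id}.$$

When the marginals have full support, these are the systems that minimize all translation and reconstruction losses given unlimited monolingual data.

**Theorem 1.** *The following hold on every network.*

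*(a) For $\delta\in(0,1)$, with probability at least $1-\delta$, every zero-loss system has error at most $(d+2\ln k+\ln(2/\delta))\,\Phi(s,t)$ on every pair $s,t$.*

*(b) If $d\ge C\log(2k)\log(2M)$, then for each $s\ne t$ there is an instance in which, with probability at least $3/4$, some zero-loss system has error at least $c\min\{1,\,d\Phi(s,t)/\log(2M)\}$ from $s$ to $t$.*

*Proof.* **Part (a).** A system that closes all loops consists of bijections with $T_{uw}=T_{vw}\circ T_{uv}$. Its errors therefore form a pseudometric $\rho_T$. Its restriction to $A$ is determined by the translators into one fixed member of $A$, so there are at most $2^{d(|A|-1)}$ restrictions. A fixed restriction fits the corpora inside $A$ with probability at most $\exp(-\sum_{e\subseteq A}m_e\rho_T(e))$.

Put $\lambda=d+2\ln k+\ln(2/\delta)$. There are at most $k^{2j}$ sets of size $j+1$. Hence the probability that $\rho_T/\lambda$ violates (1) for some zero-loss $T$ is at most $\sum_{j\ge1}k^{2j}2^{dj}e^{-\lambda j}\le\delta$.

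**Part (b).** Let $\rho$ attain $\Phi=\Phi(s,t)$. Put

$$q=\Big\lfloor\frac{d-1}{2\log_2(5M^2)}\Big\rfloor\ge\log_2(8k),\qquad\varepsilon=\min\{1,q\Phi/12\}.$$

Draw $\tau$ uniformly from $[0,1)$ and let $W=\{v:\tau<\varepsilon\min(1,\rho(s,v)/\Phi)\}$. This set splits $\{s,t\}$ with probability $\varepsilon$, and splits an edge $e$ with probability at most $\varepsilon\rho(e)/\Phi$.

Let $z=(W,g)$, where the *tag* $g$ is independent and uniform on $\{1,\dots,4M^2\}$. The classes consist of the shift translators with

$$f_v(z)=b\,\mathbf 1[v\in W]+\mathbf 1[g\in Q_v],\qquad b\in\mathbb F_2,\quad|Q_v|\le q.$$

Each class has at most $2(5M^2)^{2q}\le2^d$ members. The truth is $f=0$.

By (1), every nonempty $A$ has a vertex whose edges inside $A$ satisfy $\sum m_e\rho(e)\le2$. Remove such vertices one at a time, and assign those edges to the removed vertex.

Call a sample *crossing* if its set $W$ splits its edge. The edges assigned to $v$ carry at most $2\varepsilon/\Phi\le q/6$ crossing samples in expectation. With probability at least $7/8$, no vertex receives more than $q$ of them. Also, with probability at least $7/8$, all $M$ tags are distinct.

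On these two events, take $b=1$ and let $Q_v$ consist of the tags of the crossing samples assigned to $v$. Then $f_u(z)+f_v(z)=0$ on every sample of every edge $uv$, so this system is zero-loss. It errs from $s$ to $t$ whenever $W$ splits $\{s,t\}$ and the tag is unused. This has probability at least $3\varepsilon/4$. ∎

**The alignment problem.** In part (b), each language memorizes a few exceptions, and together they conceal a large error. This suggests freezing the auxiliary translators before they see the data used to test the loop.

## 4 EXTENSION: ANCHORED MULTI-STEP DUAL LEARNING

A *link* between $u$ and $v$ is a pair of translators, one in each direction. Its error is the probability that either direction is wrong on $(X_u,X_v)$. Errors are subadditive under composition. The frozen link from a language to itself is always the identity.

A *task* $j=(A_j,\pi_j,F_j)$ consists of anchors $A_j\subseteq V$ with $|A_j|\ge2$, a map $\pi_j:V\to A_j$, and edges $F_j\subseteq E$. It consumes links between $u$ and $\pi_j(u)$ and produces links on $F_j$. For a symmetric function $g$ that vanishes on the diagonal, define

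$$\mathrm{out}_j(g)=\sum_{uv\in F_j}m_{uv}\,g(u,v),\qquad\mathrm{in}_j(g)=\sum_{uv\in F_j}m_{uv}\big(g(u,\pi_j(u))+g(v,\pi_j(v))\big).$$

For $|A|=1$, condition (2) follows from the triangle inequality. So (2) is equivalent to the finitely many linear constraints $\mathrm{out}_j(\rho)-16\,\mathrm{in}_j(\rho)\le|A_j|-1$. By linear programming duality, there are weights $y_j\ge0$ such that

$$\sum_jy_j(|A_j|-1)=\Psi(s,t)\tag{4}$$

and, for every pseudometric $\rho$,

$$\mathrm{Dem}(\rho):=\rho(s,t)+16\sum_jy_j\,\mathrm{in}_j(\rho)\ \le\ \sum_jy_j\,\mathrm{out}_j(\rho).\tag{5}$$

Discard the tasks with $y_j=0$. Write $\mathrm{Dem}(g)=\sum_{\{a,b\}}D_{ab}\,g(a,b)$ and regard $D_{ab}$ as a demand. Give edge $e$ the capacity $\mathrm{cap}_e=m_e\sum_{j:e\in F_j}y_j$.

The theorem of Iri (1971) and Onaga and Kakusho (1971) states that demands can be routed fractionally within capacities if and only if $\sum D_{ab}\,\mathrm{dist}_\ell(a,b)\le\sum_e\mathrm{cap}_e\ell_e$ for all edge lengths $\ell\ge0$. By (5), such a flow exists. The weights and the flow depend only on the corpus sizes and on $s,t$.

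**Algorithm 1: Anchored Multi-Step Dual Learning**

Set $n=\lceil2\log_2k\rceil$. Give each sample an independent uniform label in $\{1,\dots,2n\}$. For rounds $i=1,\dots,n$:

1. If $i=1$, train vanilla translators in both directions on each edge by fitting its samples with label 1. Every task containing that edge *offers* this link.
2. If $i\ge2$, do the following for each task $(A,\pi,F)$, using a fixed hub $o\in A$.
   - Move each sample with label $i$ on an edge $uv\in F$ to the languages $\pi(u),\pi(v)$, using the links frozen in round $i-1$.
   - A candidate $h$ consists of $h_{ao}\in H_{ao}$ and $h_{oa}\in H_{oa}$ for $a\in A\setminus\{o\}$. It links anchors by $h_{ab}=h_{ob}\circ h_{ao}$, where $h_{oo}=\mathrm{id}$. Choose a candidate $\hat h$ whose links fail on the fewest moved samples.
   - For each $uv\in F$, offer the composed link $u\leftrightarrow\pi(u)\leftrightarrow o\leftrightarrow\pi(v)\leftrightarrow v$.
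3. For each pair with $D_{ab}>0$, draw a path in proportion to its flow. For each edge $e$ on it, draw a task with $e\in F_j$ in proportion to $y_j$. Compose the offered links and freeze the result.

Output the final frozen translator from $s$ to $t$.

### 4.1 THEORETICAL ANALYSIS

**Theorem 2.** *Under Assumption 1, the expected error of Algorithm 1 is at most $15\lceil2\log_2k\rceil\,d\,\Psi(s,t)$.*

*Proof.* Let $g_i(a,b)$ be the expected error of the link frozen in round $i$. Let $g_i^j(e)$ be the expected error of the link that task $j$ offers on $e$ in that round.

**Step 1: one task.** We show that for $i\ge2$,

$$\mathrm{out}_j(g_i^j)\le5nd(|A_j|-1)+8\,\mathrm{in}_j(g_{i-1}).\tag{6}$$

Write $j=(A,\pi,F)$. For a candidate $h$, let $P(h)$ be the sum over $uv\in F$ of $m_{uv}$ times the error of its link between $\pi(u)$ and $\pi(v)$. Let $N(h)$ count the samples on $F$ with label $i$ for which this link fails on the *true* sentences $(X_{\pi(u)},X_{\pi(v)})$.

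For fixed $h$, the count $N(h)$ is a sum of independent Bernoulli variables with total mean $P(h)/(2n)$. With $\kappa=1-1/e$, it follows that $\mathbb E\exp(\kappa P(h)/(2n)-N(h))\le1$. There are at most $4^{d(|A|-1)}$ candidates. Summing over them and applying Jensen's inequality gives

$$\frac{\kappa}{2n}\,\mathbb EP(\hat h)\le d(|A|-1)\ln4+\mathbb EN(\hat h).\tag{7}$$

Let $Y$ count the samples that this task moves incorrectly in round $i$. The oracle candidate fails on at most $Y$ moved samples, and hence so does $\hat h$. Therefore $N(\hat h)\le2Y$.

Now fix one sample. Conditioned on its label being any particular value at least $i$, the links frozen in round $i-1$ have the same law and are independent of its copy of $X$. Its label is at least $i$ with probability at least $1/2$. Thus, conditioned on label $i$, the expected errors of those links are at most $2g_{i-1}$. Summing over samples gives $\mathbb EY\le\mathrm{in}_j(g_{i-1})/n$.

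Since $2\ln4/\kappa<5$ and $4/\kappa<7$, inequality (7) yields

$$\mathbb EP(\hat h)\le5nd(|A|-1)+7\,\mathrm{in}_j(g_{i-1}).$$

Composing with the two frozen links adds at most $\mathrm{in}_j(g_{i-1})$. This proves (6). The same calculation for a single edge, with $Y=0$, gives $m_eg_1^j(e)\le5nd$.

**Step 2: routing.** By subadditivity,

$$g_i(a,b)\le\sum_{e:\,\mathrm{cap}_e>0}\Pr(\text{the path for }ab\text{ uses }e)\sum_{j:e\in F_j}\frac{m_ey_j}{\mathrm{cap}_e}\,g_i^j(e).$$

Multiply by $D_{ab}$ and sum. The flow respects the capacities, so $\mathrm{Dem}(g_i)\le\sum_jy_j\,\mathrm{out}_j(g_i^j)$.

**Step 3: contraction.** Write $\Psi=\Psi(s,t)$. The first two steps, (4), and $|E|\le k^2/2$ give

$$\mathrm{Dem}(g_1)\le\tfrac52ndk^2\Psi,\qquad\mathrm{Dem}(g_i)\le5nd\Psi+\tfrac12\mathrm{Dem}(g_{i-1}).$$

As $2^n\ge k^2$, we obtain $g_n(s,t)\le\mathrm{Dem}(g_n)\le15nd\Psi$. ∎

**The role of monolingual data.** Algorithm 1 closes each loop with a parallel sample and never uses the marginals. Its output is a composition of models. If a single model is required, monolingual data supply one: the member of $H_{st}$ closest to the output under $\mu_s$ has at most twice its error.

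## 5 A LOWER BOUND FOR ALL LEARNERS

Let $L=2+\lceil\log_2k\rceil$.

**Theorem 3.** *For every network, every $s\ne t$ and every $d\ge CL^4$,*

$$\mathrm{Risk}(s,t)\ \ge\ \frac18\min\Big\{1,\ d\,\Psi(s,t)\,e^{-C\sqrt{L\ln L}}\Big\}.$$

We hide one secret bit, which flips the translation across a random cut between $s$ and $t$. A sample crossing the cut would reveal the bit, so we cover such samples with random linear functions called *masks*. Lemma 1 states what the masks must achieve.

**Lemma 1.** *Let $B$ be a finite set of masks. Each $a\in B$ has a reach $N_a\subseteq V$, and each vertex lies in at most $\Lambda$ reaches. Let $q$ be an integer with $q\ge2\log_2(8|B|)$ and $1+2\Lambda q\le d$. Suppose there are jointly distributed random sets $W_*\subseteq V$ and $W_a\subseteq N_a$ such that:*

1. *$W_*$ splits $\{s,t\}$ with probability $\varepsilon$.*
2. *Every edge split by any of these sets is charged, by a rule depending only on the sets, to one mask $a$ for which $W_a$ splits it.*
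3. *$\sum_em_e\Pr(e\text{ is charged to }a)\le q/12$ for every $a\in B$.*

*Then $\mathrm{Risk}(s,t)\ge\varepsilon/8$.*

*Proof.* Let $z$ consist of the random sets and of independent uniform vectors $\xi_a\in\mathbb F_2^q$, $a\in B$. For a parameter $\omega=(b,(\theta_a)_{a\in B})$ with $b\in\mathbb F_2$ and $\theta_a\in\mathbb F_2^q$, put

$$f_v^\omega(z)=b\,\mathbf 1[v\in W_*]+\sum_{a\in B}\mathbf 1[v\in W_a]\,\langle\theta_a,\xi_a\rangle.$$

Use the shift translators (3). Each depends on at most $1+2\Lambda q\le d$ bits of $\omega$. Draw $\omega$ uniformly. The marginals carry no information about it. A sample on $uv$ reveals only $z$, an independent uniform bit, and the value $f_u^\omega(z)+f_v^\omega(z)$ of a linear form in $\omega$.

This form is zero unless the sample's edge is split by one of the sample's sets, in which case the sample is charged to a mask. By the Chernoff bound, each mask receives at most $q/2$ samples, except with probability $|B|2^{-q/2}\le1/8$. Condition on the sets of all samples, and suppose this event holds.

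The coefficients of $(\theta_a)$ in a charged sample form a row. Its block $a$ is uniform if $W_a$ splits the edge and zero otherwise. Consider a nonempty collection of rows whose uniform blocks together occupy exactly $B'\subseteq B$. Its sum vanishes with probability $2^{-q|B'|}$. All its rows are charged to $B'$, so there are at most $2^{q|B'|/2}$ such collections. The rows are therefore linearly dependent with probability at most

$$\sum_{\emptyset\ne B'\subseteq B}2^{-q|B'|/2}\le e^{1/8}-1<\tfrac14.$$

So with probability at least $1/2$ over the sampled values of $z$, the rows are independent. In that case some parameter $\omega'$ with secret bit 1, depending only on those values, makes every observed form vanish. Then $\omega$ and $\omega+\omega'$ are equally likely and produce the same data.

For a fresh $z$ in which $W_*$ splits $\{s,t\}$, the value $f_s^{\omega'}(z)+f_t^{\omega'}(z)$ is 1 plus a linear form in the $\xi_a$. It equals 1 with probability at least $1/2$. The two oracle translators thus disagree with probability at least $\varepsilon/2$, and any output has average error at least $\varepsilon/4$ against them. The Bayes risk is at least $\varepsilon/8$. ∎

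We also need a standard partition lemma, whose proof we include.

**Lemma 2** (ball carving). *For any pseudometric on $V$ and any $r>0$, there is a partition of $V$ into cells $U$ with centers $o_U\in U$ such that $U\subseteq\mathrm{Ball}(o_U,4Lr)$ and every set of diameter at most $4r$ meets at most $L$ cells. Balls are closed.*

*Proof.* Work in phases. Start a phase with $Y$ equal to the set of vertices not yet in a cell. While $Y\ne\emptyset$, pick $o\in Y$ and the least $i\ge0$ with

$$|Y\cap\mathrm{Ball}(o,4r(i+1))|\le2\,|Y\cap\mathrm{Ball}(o,4ri)|.$$

Then $i\le\log_2k$. Make the smaller set a cell and delete the larger set from $Y$. Cells of one phase are more than $4r$ apart. Each phase places at least half of the remaining vertices, so there are at most $L$ phases. ∎

The difficulty in applying Lemma 1 is that each mask splits new edges, which need masks of their own. We use (2) to stop this cascade after about $\sqrt{L/\ln L}$ generations.

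*Proof of Theorem 3.* Let $\rho$ satisfy (2) with $\rho(s,t)=\psi:=\Psi(s,t)>0$. Replacing $\rho$ by $\min(\rho,\psi)$ increases no term of (2), so assume $\rho\le\psi$. Set

$$J=\lceil\sqrt{L/\ln L}\rceil,\qquad\Delta=516L,\qquad\eta=\psi(2k\Delta)^{-J-1}.$$

Let $I$ be the least integer with $256L\psi2^{-I}\le\eta$. The *scales* are $\psi,\psi/2,\dots,\psi2^{-I}$. Finally, set

$$\Lambda=L(I+1),\qquad K=8\Lambda(k\Lambda)^{1/J},\qquad\Gamma=6\Lambda\Delta.$$

Since $I=O(JL)$, we have $\Lambda=O(L^3)$.

**Step 1: masks.** Apply Lemma 2 at every scale. A mask is a pair $a=(U,r)$, where $U$ is a cell at scale $r$. Its reach is $N_a=\{v:\rho(v,U)\le r\}$. There are at most $k\Lambda$ masks, and each vertex lies in at most $\Lambda$ reaches.

Call an edge $e$ *long* if $\rho(e)>\eta$. For a long edge, take the largest scale $r$ with $256Lr\le\rho(e)$. Then $\rho(e)<512Lr$. The two masks of this scale whose cells contain the endpoints are the *own masks* of $e$. For either own mask $(U,r)$:

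- one endpoint lies in $U$, and the other is outside the reach, because its distance to $U$ is at least $256Lr-8Lr$;
- both endpoints lie in $\mathrm{Ball}(o_U,\Delta r)$.

**Step 2: levels.** Let $B_0$ be the set of all masks. Given $B_i$, let $E_i$ be the set of long edges with both own masks in $B_i$. Define

$$B_{i+1}=\Big\{a\in B_i:\ \sum_{e\in E_i:\ e\cap N_a\ne\emptyset}m_e\rho(e)>K\Big\}.$$

If $B_i\neq\emptyset$, apply (2) with $A$ equal to the set of centers of its masks. Each endpoint of $e\in E_i$ is within $\rho(e)/64$ of $A$. Hence $\sum_{e\in E_i}m_e\rho(e)\le2|B_i|$.

An edge meets at most $2\Lambda$ reaches, so $K|B_{i+1}|\le4\Lambda|B_i|$. Our choice of $K$ gives $|B_J|\le2^{-J}$, so $B_J$ is empty.

The *level* of a mask is the largest $i$ for which it lies in $B_i$. The level of a long edge is the smaller of the levels of its own masks. All levels are below $J$. By construction, a mask $a$ of level $i$ satisfies

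$$\sum_{e\in E_i:\ e\cap N_a\ne\emptyset}m_e\rho(e)\le K.\tag{8}$$

**Step 3: random sets.** Given a nonempty $U\subseteq V$ and $r>0$, draw $\tau$ uniformly from

$$[0,r)\ \setminus\ \bigcup_{v\in V}\big[\rho(v,U),\ \rho(v,U)+r/(2k)\big).$$

This set has measure at least $r/2$. Call $\{v:\rho(v,U)\le\tau\}$ a *random neighborhood* of $(U,r)$. It has three properties:

- (N1) It contains $U$ and lies in $\{v:\rho(v,U)<r\}$.
- (N2) It never splits a pair at distance at most $r/(2k)$.
- (N3) It splits a given ball of radius $R$ with probability at most $4R/r$.

The last holds because $\rho(\cdot,U)$ varies by at most $2R$ on the ball. Draw independent random neighborhoods for all masks and for $(\{s\},\psi)$.

Independently, with a probability $\varepsilon$ chosen below, let $W_*$ be the neighborhood of $(\{s\},\psi)$. Otherwise let $W_*=\emptyset$. By (N1), it splits $\{s,t\}$ with probability $\varepsilon$. Give $W_*$ level $J$.

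Now process the levels $J-1,\dots,0$. A mask $a=(U,r)$ is *active* if a set of strictly higher level splits $\mathrm{Ball}(o_U,\Delta r)$. Let $W_a$ be its random neighborhood if it is active, and $\emptyset$ otherwise. The set $W_a$ has the level of $a$.

**Step 4: only long edges are split.** Let $\eta_i=\psi(2k\Delta)^{i-J-1}$. We show by downward induction that no set of level at least $i$ splits a pair at distance at most $\eta_i$.

For $i=J$ this follows from (N2). If a mask $(U,r)$ of level $i$ is active, a higher-level set splits $\{o_U,v\}$ for some $v$ within distance $\Delta r$ of $o_U$. Thus $\Delta r>\eta_{i+1}$, so $r/(2k)>\eta_i$ and (N2) applies. Since $\eta_0=\eta$, only long edges are split.

**Step 5: splitting is rare.** We claim that for every vertex $w$ and every $R>0$,

$$\Pr\big(\text{a set of level at least }i\text{ splits }\mathrm{Ball}(w,R)\big)\le\gamma_iR,\qquad\gamma_i=\frac{4\varepsilon\,\Gamma^{J-i}}{\psi}.\tag{9}$$

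For $i=J$ this follows from (N3). Assume it for $i+1$. There are two ways for the ball to be split.

*Case 1: by a set of level above $i$, or by a mask $(U,r)$ of level $i$ with $r\le R$.* In the latter situation, $\rho(w,o_U)\le R+r+4Lr\le\Delta R$. The mask is active, so a higher-level set splits $\mathrm{Ball}(o_U,\Delta r)\subseteq\mathrm{Ball}(w,2\Delta R)$. In both situations, then, a set of level above $i$ splits the single ball $\mathrm{Ball}(w,2\Delta R)$. Case 1 has probability at most $2\Delta\gamma_{i+1}R$.

*Case 2: by a mask $(U,r)$ of level $i$ with $r>R$.* Its cell must meet $\mathrm{Ball}(w,2r)$. By Lemma 2, at most $L$ masks per scale qualify, hence at most $\Lambda$ in total. Each is active with probability at most $\gamma_{i+1}\Delta r$. Its random neighborhood is independent of its activity and splits the ball with probability at most $4R/r$. Case 2 has probability at most $4\Lambda\Delta\gamma_{i+1}R$.

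The sum is at most $\Gamma\gamma_{i+1}R$, which proves (9).

**Step 6: charging.** Suppose some set splits an edge $e$. By Step 4, $e$ is long. Let $i$ be its level. We claim that a mask of level at most $i$ splits $e$.

This is immediate if the given set has level at most $i$. Otherwise, let $(U,r)$ be an own mask of $e$ of level $i$. By Step 1, the given set splits $\mathrm{Ball}(o_U,\Delta r)$, so this mask is active. By Step 1 and (N1), its set contains exactly one endpoint of $e$. This proves the claim.

Charge $e$ to the first such mask in a fixed order. A mask $a$ of level $i'$ is then charged only with edges of $E_{i'}$ that meet $N_a$. An edge $e$ lies in a ball of radius $\rho(e)$, so (8) and (9) give

$$\sum_em_e\Pr(e\text{ is charged to }a)\le\gamma_0K=\frac{4\varepsilon\Gamma^JK}{\psi}.$$

Take $q=\lfloor(d-1)/(2\Lambda)\rfloor$. For $d\ge CL^4$, we have $q\ge2\log_2(8k\Lambda)$ and $q\ge d/(8\Lambda)$. Lemma 1 therefore applies with

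$$\varepsilon=\min\Big\{1,\ \frac{d\psi}{384\,\Lambda K\Gamma^J}\Big\}.$$

Finally, $\ln(384\Lambda K\Gamma^J)=O(L/J+J\ln L)=O(\sqrt{L\ln L})$. ∎

**The minimax rate.** For $d\ge CL^4$, Theorems 2 and 3 give

$$\mathrm{Risk}(s,t)=k^{\pm o(1)}\min\{1,\,d\,\Psi(s,t)\},$$

uniformly over networks and corpus sizes. The lower bound grants the learner the marginals, and the upper bound does not use them. So monolingual data change the worst-case error by at most a factor $k^{o(1)}$, although they may help more on particular instances.

## 6 EXAMPLES OF LANGUAGE NETWORKS

Throughout, $d$ is large enough for the lower bounds to apply, and $m\ge d$.

**Auxiliary languages joined only to the source and target.** This is the network of Z. Zhao et al. (2020). Its edges are $st$, together with $sv$ and $vt$ for each auxiliary language $v$. Suppose each has $m$ samples.

Use one mask with reach $\{v\}$ for each $v\ne s$. With probability $\varepsilon$, set $W_*=\{s\}$ and all $W_v=\{v\}$. Otherwise leave all sets empty. Charge $sv$ and $vt$ to $v$, and charge $st$ to $t$. Each expected load is at most $2m\varepsilon$, so Lemma 1 gives $\mathrm{Risk}(s,t)\ge cd/m$.

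A vanilla translator already attains $O(d/m)$. Any number of such auxiliary languages therefore gains at most a constant factor in the worst case.

**The complete network.** Suppose every pair has $m$ samples. Then

$$\Phi(s,t)=\frac1m,\qquad\frac2{km}\le\Psi(s,t)\le\frac{66}{km}.$$

For $\Phi$, put $s$ at distance $1/m$ from all other vertices and make the remaining distances zero. The lower bound on $\Psi$ is the effective resistance.

For the upper bound, (2) with $A=V$ gives a vertex $o$ with $\sum_v\rho(o,v)\le2/m$. Then $A=\{s,o\}$ gives $\sum_v\rho(s,v)\le33/m$, and the same holds for $t$. Average the triangle inequality over $v$.

Algorithm 1 thus has error $O(d\log k/(km))$, while a zero-loss system can have error at least $cd/(m\log(km))$. The corpora *between auxiliary languages* make this gain possible, although they contain no source or target sentence.

**Sparse networks.** Suppose all corpora have size $m$ and $E$ is a union of $p$ forests. For $\rho=\mathrm{dist}/p$, only edges inside $A$ contribute to (2), and there are at most $p(|A|-1)$ of them. Hence $\mathrm{dist}/p\le\Psi\le\mathrm{dist}$.

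For bounded $p$, pivoting along a shortest path is therefore nearly optimal. Between opposite corners of a square grid, $\Psi$ has order $\sqrt k/m$, whereas the effective resistance has order $(\log k)/m$.

## 7 CONCLUSIONS

The anchor distance determines, up to a subpolynomial factor, how much a network of languages can improve a translator. The dual of its linear program gives a training schedule, and the primal gives a hard instance. Closing all loops is governed by the larger forest distance, so the gap between the two distances measures the worst-case cost of the alignment problem.

These results are statistical. They assume finite realizable classes, a common distribution of meanings, and exact empirical minimization. Whether the factor $k^{o(1)}$ can be reduced to a polylogarithm remains open.
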